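# A SHORT PROOF OF THE DECONVOLUTION RATES UNDER NORMAL ERROR WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meister (2006) studied density estimation under normal measurement error with known mean and unknown variance, for targets whose Fourier transform lies in modulus between two multiples of $|t|^{-\beta}$, $\beta>1$, at high frequencies. We give a short proof of his rates of semi-uniform consistency. The estimator is a Lipschitz function of the empirical Fourier transform, so no deviation bound for the estimated variance is needed. One of the six published rates, at $\beta=2.5$, is too small by a factor $\ln\ln n$. We prove its sharp form and show that a slightly larger cut-off attains the published value. The same argument gives the uniform rates for bounded error variance. We also give short proofs of both of his lower bounds, under weaker conditions on the constants of the density class.

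*Key words and phrases:* Deconvolution, empirical characteristic function, errors-in-variables, minimax rates, semi-uniform consistency.

## 1. Introduction

Deconvolution is the recovery of a density $f$ from observations

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where the $X_j$ have density $f$, the errors $\varepsilon_j$ have density $g$, and all $2n$ variables are independent. For known $g$, optimal rates go back to Carroll and Hall (1988) and Fan (1991).

Normal errors of unknown variance were considered by Matias (2002). Butucea and Matias (2005) obtained minimax rates for errors known up to a scale parameter. Meister (2006) allowed the normal variance to be any positive number. He showed that uniform consistency is then impossible, and constructed an estimator that converges uniformly in $f$ for each fixed $g$, a property he called semi-uniform consistency. Horrace and Parmeter (2011) obtained semi-uniform consistency in a regression error component model, and Cai, Horrace and Parmeter (2020) adapted Meister's method to Laplace errors.

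We work in the setting of Meister (2006). Write $\psi_f(t)=\int e^{itx}f(x)\,dx$, and fix $C_2>C_1>0$, $\beta>1$ and $T>0$ such that

$$\mathcal F=\{f\text{ density}:\ C_1|t|^{-\beta}\le|\psi_f(t)|\le C_2|t|^{-\beta}\text{ for all }|t|\ge T\}$$

is not empty. The error mean $\mu$ is known. The two estimation problems are

$$f\in\mathcal F,\qquad g\in\mathcal G=\{\mathrm N(\mu,\sigma^2):\sigma^2>0\},\tag{1}$$

and, for a known $\sigma_0>0$,

$$f\in\mathcal F,\qquad g\in\mathcal G_0=\{\mathrm N(\mu,\sigma^2):0<\sigma^2\le\sigma_0^2\}.\tag{2}$$

Our main subject is Meister's Theorem 2, which gives the rates in problem (1). Its original proof chooses a threshold for the error of the estimated variance, splits the risk according to whether the threshold is exceeded, and bounds two tail probabilities, separately for correct and misspecified smoothness parameters. Butucea, Matias and Pouet (2008) also split the risk on the success of a preliminary estimator, in a model with an unknown stable index.

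This step can be removed. Because the variance estimate is truncated, the density estimator depends on the empirical Fourier transform in a Lipschitz way. We may therefore replace the empirical transform by the true one everywhere, including inside the variance estimate, and what remains is a deterministic calculation. The only probabilistic input is the variance of a sample mean. We are not aware of an earlier proof along these lines.

For completeness we prove all four of Meister's theorems, with one correction to Theorem 2 that is explained after its statement. We keep his numbering of the theorems and use none of his lemmas. The estimator is his, as is the use of Pólya's criterion in the lower bounds. The idea of moving a normal component between target and error is also in his paper, and goes back to Matias (2002) and Butucea and Matias (2005).

## 2. Consistent Estimation

Let $\|\cdot\|$ be the $L_2(\mathbb R)$-norm, and let $\|\cdot\|_1$ be the $L_1(\mathbb R)$-norm or, for a signed measure, the total variation norm. Constants may depend on the fixed parameters of the classes and of the estimator, but not on $f$, $g$ or $n$.

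Put $\hat\psi(t)=n^{-1}\sum_{j=1}^n\exp(it(Y_j-\mu))$. Choose positive sequences $k_n$, $\omega_n$, $\sigma_n^2$, and constants $C_1'>0$, $\beta'>1$ that serve as guesses for $C_1$, $\beta$. Meister's estimators are

$$\hat\sigma_n^2=\min\Big\{\sigma_n^2,\ \max\Big\{0,\ \frac{2}{k_n^2}\ln\frac{C_1'k_n^{-\beta'}}{|\hat\psi(k_n)|}\Big\}\Big\},\tag{3}$$

with $\hat\sigma_n^2=\sigma_n^2$ if $\hat\psi(k_n)=0$, and

$$\hat f_n(x)=\frac1{2\pi}\int_{-\omega_n}^{\omega_n}\exp\Big(-itx+\frac12\hat\sigma_n^2t^2\Big)\hat\psi(t)\,dt.\tag{4}$$

We consider three selection rules. The first two are Meister's.

- (i) $C_1'=C_1$, $\beta'=\beta$ and $\omega_n=k_n$.
- (ii) $C_1'$ and $\beta'$ are arbitrary, and $\omega_n=k_n/\ln k_n$.
- (iii) $C_1'$ and $\beta'$ are arbitrary, and $\omega_n=k_n/\sqrt{\ln k_n}$.

All upper bounds follow from one inequality, in which we write $k=k_n$ and $\omega=\omega_n$.

**Lemma 1.** *Let $f\in\mathcal F$ and $g=\mathrm N(\mu,\sigma^2)$ with $\sigma^2\le\sigma_n^2$. Assume $k\ge T$ and $\omega\le k$, and set*

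$$M=e^{\sigma_n^2k^2/2},\qquad c=C_1'k^{-\beta'},\qquad L=\max_{j=1,2}\big|\ln(C_1'k^{\beta-\beta'}/C_j)\big|.$$

*Then the estimator* (4) *satisfies $\mathrm E_{f,g}\|\hat f_n-f\|^2\le(2/\pi)(V+B)$, where*

$$V=\frac{\omega}{n}\Big(M+\frac{M^2}{c}\Big)^2,\qquad B=\frac{L^2}{k^4}\,e^{2L\omega^2/k^2}\int_0^\omega t^4|\psi_f(t)|^2dt+\int_\omega^\infty|\psi_f(t)|^2dt.$$

The next two lemmas are needed only for the lower bounds. The first is the two-point inequality of Le Cam (1973).

**Lemma 2.** *Let $f_0,f_1$ be square integrable densities, let $g_0,g_1$ be error densities, and put $h_j=f_j*g_j$. Every estimator $\hat f$ based on $Y_1,\dots,Y_n$ satisfies*

$$\max_{j=0,1}\mathrm E_{f_j,g_j}\|\hat f-f_j\|^2\ge\frac14\|f_0-f_1\|^2\Big(1-\frac n2\|h_0-h_1\|_1\Big).$$

The second rests on a classical device of Fourier analysis, associated with Sz.-Nagy and Beurling: a multiplier may be altered freely inside a spectral gap. On functions with such gaps, see Shapiro (1973).

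**Lemma 3.** *Let $\nu$ be a finite signed measure whose Fourier transform vanishes on $[-K,K]$. If $\sigma K\ge1$, then*

$$\|\nu*\mathrm N(0,\sigma^2)\|_1\le(1+\sigma^2K^2)\,e^{-\sigma^2K^2/2}\,\|\nu\|_1.$$

We begin with problem (1). Meister proved the impossibility of uniform consistency under the condition $T^\beta\ge C_2(\beta+1)$. It is enough that $\mathcal F$ is not empty.

**Theorem 1.** *Fix $f_0\in\mathcal F$. For every $n$ and every estimator $\hat f$,*

$$\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\hat f-f\|^2\ge\frac14\|f_0-f_0(\cdot-1)\|^2>0.$$

The main theorem gives the rates for each fixed $g$. From now on, $\lambda_n=\ln\ln n$.

**Theorem 2.** *In problem* (1), *use* (4) *with $\sigma_n^2=\lambda_n/4$ and $k_n^2=(\ln n)/\lambda_n$. For every $g\in\mathcal G$ and all $n\ge n_0(g)$, the risk $\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\hat f_n-f\|^2$ is at most a constant times*

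| | $\beta<2.5$ | $\beta>2.5$ | $\beta=2.5$ |
|---|---|---|---|
| (i) | $\lambda_n^{\beta-0.5}(\ln n)^{0.5-\beta}$ | $\lambda_n^2(\ln n)^{-2}$ | $\lambda_n^3(\ln n)^{-2}$ |
| (ii) | $\lambda_n^{3\beta-1.5}(\ln n)^{0.5-\beta}$ | $\lambda_n^4(\ln n)^{-2}$ | $\lambda_n^6(\ln n)^{-2}$ |
| (iii) | $\lambda_n^{2\beta-1}(\ln n)^{0.5-\beta}$ | $\lambda_n^4(\ln n)^{-2}$ | $\lambda_n^5(\ln n)^{-2}$ |

*Under rule* (ii) *with $\beta=2.5$, the stated order is exact.*

At each fixed $n$ the risk of (4) is bounded uniformly in $f$ and $g$. Hence $n_0(g)$ can be traded for a constant depending on $g$, as in the original formulation.

Rows (i) and (ii) agree with Meister's table, except that he states $\lambda_n^5(\ln n)^{-2}$ for rule (ii) at $\beta=2.5$. By the last assertion of the theorem, that entry is false for his cut-off, so we do not prove it as printed. Rule (iii) requires no more knowledge than rule (ii), and it attains all three rates that he states for unknown $C_1$ and $\beta$.

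For rule (ii) with $\beta>2.5$, the original proof gives the bound $\omega_n^{-4}$, which has order $\lambda_n^6(\ln n)^{-2}$. Lemma 1 gives the exponent 4 that was announced.

In problem (2), the bounds are also uniform in $g$.

**Theorem 3.** *In problem* (2), *use* (4) *with $\sigma_n^2=\sigma_0^2$ and $k_n^2=(\ln n)/(4\sigma_0^2)$. For large $n$, the risk $\sup_{g\in\mathcal G_0}\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\hat f_n-f\|^2$ is at most a constant times*

| | $\beta<2.5$ | $\beta>2.5$ | $\beta=2.5$ |
|---|---|---|---|
| (i) | $(\ln n)^{0.5-\beta}$ | $(\ln n)^{-2}$ | $\lambda_n(\ln n)^{-2}$ |
| (ii) | $\lambda_n^{2\beta-1}(\ln n)^{0.5-\beta}$ | $\lambda_n^2(\ln n)^{-2}$ | $\lambda_n^4(\ln n)^{-2}$ |
| (iii) | $\lambda_n^{\beta-0.5}(\ln n)^{0.5-\beta}$ | $\lambda_n^2(\ln n)^{-2}$ | $\lambda_n^3(\ln n)^{-2}$ |

Rows (i) and (ii) imply Meister's Theorem 3, where the last two entries of row (ii) carry $\lambda_n^4$ and $\lambda_n^5$.

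**Theorem 4.** *In problem* (2), *assume $T^\beta\ge C_2(\beta+1)$. For large $n$ and every estimator $\hat f$, the risk $\sup_{g\in\mathcal G_0}\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\hat f-f\|^2$ is at least a positive constant times the rate in row* (i) *of Theorem* 3.

Since $e^\beta>\beta+1$, the assumption is weaker than Meister's condition $(T/e)^\beta\ge C_2$. At $\beta=2.5$, his lower bound is $(\ln n)^{-2}$. Theorem 4 shows that the additional factor $\ln\ln n$ in his upper bound is necessary.

## 3. Proofs

**Proof of Lemma 1.** Let $\psi(t)=\mathrm E\hat\psi(t)=\psi_f(t)e^{-\sigma^2t^2/2}$. Define

$$\rho(x)=\min\{M,\max\{1,c/x\}\},\qquad\rho(0)=M.$$

Then (3) reads $e^{\hat\sigma_n^2k^2/2}=\rho(|\hat\psi(k)|)$. For $|t|\le\omega$, write $u=t^2/k^2\in[0,1]$, so that

$$\psi_{\hat f_n}(t)=\hat\psi(t)\,\rho(|\hat\psi(k)|)^u.$$

Let $\bar f$ be the nonrandom function obtained on replacing $\hat\psi$ by $\psi$ in both places. The transforms of $\hat f_n$ and $\bar f$ vanish for $|t|>\omega$.

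*The distance from $\hat f_n$ to $\bar f$.* The function $\rho$ is continuous and is constant on either side of $[c/M,c]$. Inside that interval, $|\rho'(x)|=c/x^2\le M^2/c$. Also $1\le\rho\le M$, the map $y\mapsto y^u$ is 1-Lipschitz on $[1,\infty)$, and $|\psi|\le1$. Hence, for every sample,

$$|\psi_{\hat f_n}(t)-\psi_{\bar f}(t)|\le M\,|\hat\psi(t)-\psi(t)|+\frac{M^2}{c}\,|\hat\psi(k)-\psi(k)|.$$

Both differences on the right have second moment at most $1/n$. Minkowski's inequality and Parseval's identity give $\mathrm E\|\hat f_n-\bar f\|^2\le V/\pi$.

*The distance from $\bar f$ to $f$.* The number $\rho(|\psi(k)|)$ is the point of $[1,M]$ nearest to

$$\frac{c}{|\psi(k)|}=e^{\sigma^2k^2/2}\,\frac{c}{|\psi_f(k)|}.$$

Since $e^{\sigma^2k^2/2}\in[1,M]$, that point lies between $e^{\sigma^2k^2/2}$ and $c/|\psi(k)|$. Thus

$$\rho(|\psi(k)|)=e^{\sigma^2k^2/2+\theta},\qquad|\theta|\le\Big|\ln\frac{c}{|\psi_f(k)|}\Big|\le L,$$

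where the last inequality is the definition of $\mathcal F$ at the frequency $k$. Consequently $\psi_{\bar f}(t)=\psi_f(t)e^{\theta u}$ for $|t|\le\omega$, and

$$|e^{\theta u}-1|\le Lu\,e^{Lu}\le\frac{Lt^2}{k^2}\,e^{L\omega^2/k^2}.$$

By Parseval's identity, $\|\bar f-f\|^2\le B/\pi$. The lemma follows from $\|\hat f_n-f\|^2\le2\|\hat f_n-\bar f\|^2+2\|\bar f-f\|^2$. ∎

**Proof of Lemma 2.** Let $p_j$ be the joint density of the sample under $(f_j,g_j)$. Integrate the inequality

$$\|\hat f-f_0\|^2+\|\hat f-f_1\|^2\ge\tfrac12\|f_0-f_1\|^2$$

against $\min(p_0,p_1)$, and use $\int\min(p_0,p_1)=1-\frac12\|p_0-p_1\|_1\ge1-\frac n2\|h_0-h_1\|_1$. ∎

**Proof of Lemma 3.** We use Pólya's criterion (Durrett (1996, p.104)) in the following form. *An even, continuous function $\varphi\ge0$ that is convex and nonincreasing on $[0,\infty)$ is the Fourier transform of a positive measure of mass $\varphi(0)$.* The usual statement assumes $\varphi(0)=1$ and $\varphi(\infty)=0$; this form follows by scaling and adding an atom at the origin.

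Let $\varphi$ be even, equal to $e^{-\sigma^2t^2/2}$ on $[K,\infty)$, and equal on $[0,K]$ to the tangent of that function at $K$. Since $K\ge1/\sigma$, the criterion applies. So $\varphi$ is the transform of a positive measure $m$ of mass $\varphi(0)=(1+\sigma^2K^2)e^{-\sigma^2K^2/2}$. The measures $\nu*\mathrm N(0,\sigma^2)$ and $\nu*m$ have the same transform and therefore coincide. Finally, $\|\nu*m\|_1\le\varphi(0)\|\nu\|_1$. ∎

**Proof of Theorem 1.** The translate $f_1=f_0(\cdot-1)$ belongs to $\mathcal F$. It differs from $f_0$ because a density cannot be periodic. With $g_0=g_1=g=\mathrm N(\mu,\sigma^2)$,

$$\|h_0-h_1\|_1\le\|g-g(\cdot-1)\|_1\le\|g'\|_1=\frac{2}{\sigma\sqrt{2\pi}}.$$

Apply Lemma 2 and let $\sigma\to\infty$ with $n$ fixed. ∎

**Proof of Theorems 2 and 3.** Take $n$ so large that $k\ge e$, $\omega\ge\max(T,e)$ and $\sigma^2\le\sigma_n^2$. Only the last condition involves $g$, and in Theorem 3 it always holds. Lemma 1 then applies.

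In both theorems $M=n^{1/8}$. Hence $V=O(k^{2\beta'+1}n^{-1/2})$, which is negligible compared with every entry of the tables.

Put $\ell=1$ under rule (i), and $\ell=\ln k$ under rules (ii) and (iii). In all cases $L=O(\ell)$ and $\ell\omega^2\le k^2$, so the exponential factor in $B$ is bounded. Using $|\psi_f|\le1$ on $[0,T]$ and $|\psi_f(t)|\le C_2t^{-\beta}$ beyond $T$, we get

$$B=O\big(\ell^2k^{-4}J(\omega)+\omega^{1-2\beta}\big),\qquad J(x)=\begin{cases}x^{5-2\beta},&\beta<2.5,\\ 1,&\beta>2.5,\\ \ln x,&\beta=2.5.\end{cases}\tag{5}$$

For $\beta<2.5$, the second term dominates because $\ell^2k^{-4}\le\omega^{-4}$. For $\beta>2.5$, the first dominates because $\omega\ge k/\ln k$. In the three columns, the risk is therefore

$$O(\omega^{1-2\beta}),\qquad O(\ell^2k^{-4}),\qquad O(\ell^2k^{-4}\ln k+\omega^{-4}).$$

In both theorems $\ln k$ has order $\lambda_n$. Substituting the values of $k$, $\ell$ and $\omega$ gives the tables.

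For the last assertion of Theorem 2, let $\beta=2.5$. Since $\psi_{\hat f_n}$ vanishes outside $[-\omega,\omega]$, for every sample and every $f\in\mathcal F$ we have

$$\|\hat f_n-f\|^2\ge\frac1\pi\int_\omega^\infty C_1^2t^{-5}dt=\frac{C_1^2}{4\pi}\,\omega^{-4}.$$

Under rule (ii), $\omega^{-4}=(\ln k)^4k^{-4}$ has order $\lambda_n^6(\ln n)^{-2}$. ∎

**Proof of Theorem 4.** Let $\varphi$ be even, equal to $C_2t^{-\beta}$ on $[T,\infty)$, and affine on $[0,T]$ with $\varphi(0)=1$. The assumption says exactly that the slope of $\varphi$ does not decrease at $T$. By Pólya's criterion and the integrability of $\varphi$, there is a density $f$ with $\psi_f=\varphi$.

Define $b>0$ by $b+b^2/2=\ln(C_2/C_1)$, and set

$$\sigma^2=\frac{\sigma_0^2}{2},\qquad K=\frac{2\sqrt{\ln n}}{\sigma},\qquad a=\frac bK,\qquad v(t)=\min(a|t|,b).$$

Take $n$ so large that $a\le\sigma$ and $K\ge\max(2T,1/\sigma)$.

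On $[0,\infty)$, the functions $e^{-x}$ and $e^{-x-x^2/2}$ are convex and decreasing, while $v$ is concave and nondecreasing. By Pólya's criterion, $e^{-v}$ and $e^{-v-v^2/2}$ are the transforms of probability measures $Q_0$ and $Q_1$. Both transforms take values in $[C_1/C_2,1]$, so $f_j=f*Q_j\in\mathcal F$ for $j=0,1$. We pair these targets with the errors

$$g_0=\mathrm N(\mu,\sigma^2+a^2),\qquad g_1=\mathrm N(\mu,\sigma^2),$$

both of which belong to $\mathcal G_0$.

Now $h_0-h_1=f*\nu*g_1$, where $\nu=Q_0*\mathrm N(0,a^2)-Q_1$. We have $\|\nu\|_1\le2$, and the transform of $\nu$ vanishes on $[-K,K]$. Lemma 3 gives

$$n\|h_0-h_1\|_1\le\frac{2(1+4\ln n)}{n}\longrightarrow0.$$

On the other hand, for $T\le t\le K$,

$$\psi_{f_0}(t)-\psi_{f_1}(t)=C_2t^{-\beta}e^{-v-v^2/2}\big(e^{v^2/2}-1\big)\ge\tfrac12C_1a^2t^{2-\beta}.$$

Therefore

$$\|f_0-f_1\|^2\ge\frac{C_1^2b^4}{4\pi K^4}\int_T^Kt^{4-2\beta}dt\ge\mathit{const.}\,K^{-4}J(K),$$

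with $J$ as in (5). Since $K^2$ is a fixed multiple of $\ln n$, this is the rate in row (i) of Theorem 3. Lemma 2 completes the proof. ∎
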